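\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Asymptotic Optimality of Controlled Release:\\ A Short Proof, and a Correction\\ for Non-Integer Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A grid operator that may postpone power demands until their deadlines can flatten total consumption and so lower a convex operating cost. Koutsopoulos and Tassiulas proposed the Controlled Release (CR) policy, which starts a waiting demand when consumption is below a threshold or when the demand can wait no longer. Their main theorem, given with a proof sketch, says that for unit power demands the average cost of CR tends to the lower bound $C(\rho)$ as deadlines grow, where $C$ is the cost function and $\rho$ is the mean load.

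We give a short, complete proof based on one sample-path inequality. It assumes Poisson arrivals and durations of finite variance, and it uses no queueing formulas or stationary distributions. The statement needs two corrections. First, the growth of $C$ must be limited; exponential growth is allowed. Second, if $\rho$ is not an integer and $C$ is strictly convex, no policy approaches $C(\rho)$. For integer $\rho$ we prove the claimed limit for the original policy. For other $\rho$ the same proof shows that CR reaches the best possible limit when its threshold alternates between $\lfloor\rho\rfloor$ and $\lceil\rho\rceil$. In the original exponential model, among costs that are finite without scheduling, we determine exactly when the uncorrected statement holds.
\end{abstract}

\section{Introduction}

Electric power is most expensive to supply at times of peak demand. Many appliances need not start at the moment they are requested, so an operator that controls their starting times can move consumption from peaks into valleys. The total energy is unchanged by this. With a convex cost, the best the operator can hope for is therefore a consumption profile that stays at its mean.

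Koutsopoulos and Tassiulas \cite{kt} proposed a simple online rule for approaching this ideal, called \emph{Controlled Release (CR)}. Demands wait while consumption is at or above a threshold, unless their deadlines force them to start. In this paper we explain why the rule works. Consumption can be below the threshold only when nobody is waiting, and at such a moment almost all the work that has arrived has been done. So little capacity below the threshold is wasted, and little work is left to be done above it.

\subsection{State-of-the-art}

The online model of \cite{kt} has Poisson arrivals of rate $\lambda$, exponential durations of rate $s$, and deadlines that expire at rate $d$. Theorem 2 there uses Jensen's inequality to bound the cost of every policy from below, by $C(\lambda/s)$ in the case of unit power demands. Theorem 3, the main result, states for this case that CR with an optimized threshold approaches the bound as $d\to0$.

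The proof is offered as a sketch. It removes the deadlines to obtain an $M/M/c$ queue, drives this queue into heavy traffic with thresholds $\lambda/s+\epsilon_n$, and then argues that the original system behaves like the auxiliary one for small $d$. The last step needs convergence of stationary distributions and of unbounded costs, which is not proved. The middle step treats the number of servers as a real number. In fact a threshold acts as its ceiling, so the proposed thresholds eventually all give $\lfloor\lambda/s\rfloor+1$ servers, and the occupation ratio does not tend to one. The policy also appears in the journal article \cite{ktj}, of which we have seen only the abstract. We know of no other proof, and our comparisons are with \cite{kt}. A related problem is solved in \cite{nfw}, which minimizes the variance of consumption over distributed policies with adjustable service rates.

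Our ingredients are classical. Comparing the work that has arrived with the available capacity, up to an instant when the queue is empty, is the standard sample-path method for queues \cite{loynes}. Long frames on which arrivals are nearly deterministic are used in discrete-review control \cite{harrison}. Time sharing between two adjacent levels is the usual way to imitate an unavailable processor speed \cite{iy}. Our lower bound is the argument of \cite{kt} with integrality taken into account.

\subsection{Our contribution}

All our results concern unit power demands, as does \cite[Theorem 3]{kt}.
\begin{itemize}
\item We prove that CR is \emph{asymptotically optimal}, for durations of finite variance and under a growth condition on the cost (Theorem \ref{th:main}). The threshold is constant if the mean load is an integer, and it alternates between two adjacent integers otherwise. The proof is one sample-path inequality followed by a truncation. It needs no auxiliary queue, no heavy-traffic limit and no convergence of stationary distributions.
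\item We show that the \emph{two corrections are needed}. Without a growth condition every policy can have infinite cost. For a non-integer load and a strictly convex cost, the bound of \cite{kt} is out of reach of every policy.
\item In the exponential model, for costs that are finite without scheduling, we prove the original statement in \emph{every case in which it is true} (Theorem \ref{th:const}).
\end{itemize}
Section \ref{sec:model} sets up the model, and Section \ref{sec:proof} contains the whole proof of asymptotic optimality. Section \ref{sec:scope} examines the corrections and is not needed for that proof. Section \ref{sec:disc} closes with a discussion.

\section{The Model}\label{sec:model}

The system starts empty. Tasks arrive at the points $a_n$ of a Poisson process of rate $\lambda$. Task $n$ must be activated in $[a_n,a_n+D_n]$, and it then draws one unit of power for $s_n$ consecutive time units. The pairs $(s_n,D_n)$ are independent copies of a pair $(S,D)$, independent of the arrivals, with $S>0$, $\E[S^2]<\infty$ and $0\le D<\infty$. Let $P(t)$ be the number of active tasks at time $t$, and put
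\[
\rho=\lambda\E[S],\quad \sigma^2=\lambda\E[S^2],\quad m=\lfloor\rho\rfloor,\quad b=\lceil\rho\rceil .
\]
We say that \emph{deadlines increase} if $D\to\infty$ in probability while $\lambda$ and the law of $S$ stay fixed.

In the \emph{exponential model} of \cite{kt}, $S$ and $D$ are independent and exponential with rates $s$ and $d$. Then $\rho=\lambda/s$, and deadlines increase as $d\to0$. In general we allow $D$ to depend on $S$, so deadlines on completion times are covered as well.

\subsection{Cost Model}

The cost function $C$ is convex and nondecreasing on $[0,\infty)$. After adding a constant we may take $C\ge0$. For a process $X$ write
\[
\av{X}=\limsup_{t\to\infty}\frac1t\int_0^t\E[X(u)]\,du .
\]
The cost of a policy is $J=\av{C(P)}$. Throughout, $Z$ is a Poisson variable with mean $\rho$, and $\E[X;A]$ is the expectation of $X$ on the event $A$. Our growth condition is
\begin{equation}\label{eq:growth}
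\E[C(b+Z)]<\infty .
\end{equation}
It holds for all piecewise linear, polynomial and exponential costs.

\section{The Online Scheduling Problem}\label{sec:proof}

\subsection{A Lower Bound for All Policies}

Let $\ell$ be the affine function that agrees with $C$ at $m$ and $m+1$, and set
\[
C^*=\ell(\rho)=(m+1-\rho)\,C(m)+(\rho-m)\,C(m+1).
\]
By convexity $C^*\ge C(\rho)$, with equality exactly when $\rho$ is an integer or $C$ is affine on $[m,m+1]$.

\begin{theorem}\label{th:lower}
Every policy has $J\ge C^*$.
\end{theorem}

\begin{IEEEproof}
By time $t$, every task with $a_n+D_n+s_n\le t$ has finished, and no task with $a_n>t$ has started. Hence
\[
\lambda\,\E[S\,(t-D-S)^+]\le\E\int_0^tP(u)\,du\le\rho t ,
\]
and by dominated convergence
\begin{equation}\label{eq:mean}
\lim_{t\to\infty}\frac1t\int_0^t\E[P(u)]\,du=\rho .
\end{equation}
Convexity gives $C\ge\ell$ at every nonnegative integer, so $J\ge\av{\ell(P)}=\ell(\rho)$.
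\end{IEEEproof}

\subsection{Reaching the Bound: Controlled Release}

Let $\theta(t)$ be an integer threshold. Under CR each arriving task joins a queue. Whenever $P(t)<\theta(t)$, queued tasks are activated immediately, one by one and in any order, until the threshold is reached or the queue is empty. We call these tasks \emph{released}. A task that is still queued at time $a_n+D_n$ is activated then, and we call it \emph{forced}. We use only two properties of this rule.
\begin{itemize}
\item[(a)] If $P(t)<\theta(t)$, the queue is empty.
\item[(b)] The size of any set of released tasks that are active together is at most the threshold in force when the last of them was released. Indeed, all of them were active just after that release.
\end{itemize}

Divide time into \emph{frames} $[jT,(j+1)T)$, $j=0,1,\ldots$, and let
\begin{equation}\label{eq:theta}
\theta(jT+u)=\begin{cases}m,&0\le u<(m+1-\rho)T,\\ m+1,&(m+1-\rho)T\le u<T.\end{cases}
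\end{equation}
This threshold has average $\rho$, and $\av{C(\theta)}=C^*$. \emph{If $\rho$ is an integer, then $\theta\equiv\rho$.} The policy is then exactly that of \cite{kt}, and the frames appear only in the analysis.

As deadlines increase, we let $T\to\infty$ slowly enough that $\Pr(D\le T)\to0$. In the exponential model $T=d^{-2/3}$ will do. Since $\E[S;D\le T]^2\le\E[S^2]\Pr(D\le T)$, we then have
\[
\varepsilon:=\frac{(b+2)\,\sigma}{\sqrt T}+\lambda\,\E[S;D\le T]\longrightarrow0 .
\]

\begin{lemma}\label{lem}
Let $\theta$ be a threshold with period $T$, values in $\{0,\ldots,b\}$ and average $\bar\theta$, which is nondecreasing within each frame. Under CR,
\begin{align}
\av{(\theta-P)^+}&\le(\bar\theta-\rho)^++\varepsilon,\label{eq:below}\\
\av{(P-\theta)^+}&\le(\rho-\bar\theta)^++\varepsilon.\label{eq:above}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix a frame, measure time from its start, and consider the tasks that arrive during it. Let $A(v)$ be the total duration of those that arrive by time $v$. Let $B$ be the total duration of those with $D_n\le T$, and let $M$ be the largest duration (zero if no task arrives).

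Suppose that $P(v)<\theta(v)$ for some $v<T$. A task with $D_n>T$ cannot be forced in the frame of its arrival. So by (a), all such tasks that arrived in $[0,v]$ have been released. Their durations add up to at least $A(v)-B$, and fewer than $b$ of them are unfinished at time $v$. By (b) and the monotonicity of $\theta$, at most $\min(P(u),\theta(u))$ of them are active at any time $u\le v$. Therefore
\[
\int_0^v\min(P,\theta)\,du\ \ge\ A(v)-B-bM .
\]
Monotonicity also gives $\int_0^v\theta\,du\le\bar\theta v$. Subtracting,
\begin{multline}\label{eq:path}
\int_0^v(\theta-P)^+\,du\le(\bar\theta-\rho)^+T\\+\sup_{u\le T}|A(u)-\rho u|+B+bM .
\end{multline}
The right side does not depend on $v$, and the integrand vanishes beyond the supremum of such $v$. So (\ref{eq:path}) holds for the integral over the whole frame. It also does if there is no such $v$, since the integral is then zero.

Now take expectations. The process $A(u)-\rho u$ is a martingale with variance $\sigma^2u$. Doob's inequality $\E[\sup_{u\le T}X_u^2]\le4\,\E[X_T^2]$ for right-continuous martingales \cite{kall} bounds the mean of the supremum in (\ref{eq:path}) by $2\sigma\sqrt T$. Next, $M^2$ is at most the sum of the squared durations, which has mean $\sigma^2T$, so $\E[M]\le\sigma\sqrt T$. Finally, $\E[B]=\lambda T\,\E[S;D\le T]$. Dividing by $T$ and averaging over frames gives (\ref{eq:below}). Inequality (\ref{eq:above}) follows from (\ref{eq:mean}) and the identity $(P-\theta)^+=(\theta-P)^++P-\theta$.
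\end{IEEEproof}

\begin{theorem}\label{th:main}
Assume (\ref{eq:growth}). As deadlines increase, with $T$ chosen as above, the cost of CR with threshold (\ref{eq:theta}) converges to the lower bound $C^*$. In particular, if $\rho$ is an integer, the cost of CR with constant threshold $\rho$ converges to $C(\rho)$.
\end{theorem}

\begin{IEEEproof}
By (b), at most $b$ released tasks are active at time $t$. A forced task that is active at $t$ satisfies $a_n+D_n\le t<a_n+D_n+s_n$. The number of all tasks that satisfy these inequalities is Poisson, with mean at most $\rho$. Thus $P(t)$ is stochastically at most $b+Z$, whatever the deadlines.

Fix $k$. If $\theta<P\le k$, then $C(P)\le C(k)(P-\theta)$, because $P$ and $\theta$ are integers. Hence
\begin{multline}\label{eq:trunc}
\av{C(P)\mathbf 1[P>\theta]}\le C(k)\,\av{(P-\theta)^+}\\+\E[C(b+Z);\,b+Z>k].
\end{multline}
When $P\le\theta$ we have $C(P)\le C(\theta)$. Theorem \ref{th:lower} and (\ref{eq:above}) with $\bar\theta=\rho$ now give
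\[
C^*\le J\le C^*+C(k)\,\varepsilon+\E[C(b+Z);\,b+Z>k].
\]
Let deadlines increase, so that $\varepsilon\to0$, and then let $k\to\infty$.
\end{IEEEproof}

\section{The Scope of the Original Statement}\label{sec:scope}

In this section we work in the exponential model, and tasks are released in order of arrival.

\subsection{Growth of the Cost}\label{sec:growth}

Some limit on growth is necessary. Under any policy, every task with $a_n+D_n\le t<a_n+s_n$ is active at time $t$. For $t>0$ the number of these tasks is Poisson with positive mean. So for $C(x)=e^{x^2}$ every policy has $J=\infty$, for every $d>0$.

On the other hand, in this model (\ref{eq:growth}) can be relaxed to
\begin{equation}\label{eq:default}
\E[C(Z)]<\infty ,
\end{equation}
which says only that starting every task on arrival has finite cost. The instants $a_n+D_n$ form a Poisson process of intensity at most $\lambda$, independent of the durations. Consumption can rise to a level above $b$ only at these instants, one unit at a time, and it falls from a level $j>b$ at rate $js$. Using common clocks, we can therefore keep $P$ below the birth--death chain on $\{b,b+1,\ldots\}$ that starts at $b$ and has birth rate $\lambda$ and death rate $js$ at $j>b$. As it starts in its lowest state, this chain is stochastically below its stationary law, which is the law of $Z$ given $Z\ge b$. That law may replace the law of $b+Z$ in (\ref{eq:trunc}), and the proof of Theorem \ref{th:main} is otherwise unchanged.

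\subsection{Constant Threshold Policies}

Let $J_c$ be the cost of CR with constant threshold $c$. A real threshold acts as its ceiling, so we take $c\in\{0,1,2,\ldots\}$.

\begin{theorem}\label{th:const}
In the exponential model, assume (\ref{eq:default}). Then $\inf_cJ_c\to C(\rho)$ as $d\to0$ if and only if $\rho$ is an integer, or $C$ is affine on $[0,m+1]$, or $C$ is affine on $[m,\infty)$.
\end{theorem}

\begin{IEEEproof}
Theorem \ref{th:main} and Section \ref{sec:growth} settle integer $\rho$, so let $m<\rho<m+1$. Put $G=C-\ell$. By (\ref{eq:mean}), $J_c=C^*+\av{G(P)}$.

\emph{Sufficiency.} In both affine cases $C^*=C(\rho)$. If $C$ is affine on $[0,m+1]$, take $c=m+1$. Then $G(P)\le C(P)\mathbf 1[P>c]$, and $\av{G(P)}\to0$ by (\ref{eq:above}) and (\ref{eq:trunc}), modified as in Section \ref{sec:growth}. If $C$ is affine on $[m,\infty)$, take $c=m$. Then $G(P)\le G(0)(c-P)^+$, and $\av{G(P)}\to0$ by (\ref{eq:below}).

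\emph{Necessity.} Suppose that $C$ is affine on neither interval. By Theorem \ref{th:lower} we may assume $C^*=C(\rho)$, so that $G$ is convex, nonnegative and zero on $[m,m+1]$. Then $G(0)>0$, and $G\ge G(k)>0$ on $[k,\infty)$ for some integer $k$.

Let $Q$ be the queue length. The Markov chain $(P,Q)$ is positive recurrent, because the system is empty whenever the infinite-server queue with holding times $D_n+s_n$ is empty. We work in steady state, where $\E[P]=\rho$. It suffices to bound $\Pr(P=0)+\Pr(P\ge k)$ away from zero, uniformly in $c$ and in small $d$.

If $c\ge m+1$, then $P+Q$ rises at rate $\lambda$ and falls at rate $sP\ge s\min(P+Q,m+1)$. It is thus dominated by a stable $M/M/(m+1)$ queue, and $\Pr(P=0)$ is at least the probability that this queue is empty.

If $c\le m$, balance the flows between the levels $P=j$ and $P=j+1$, and sum over $j\ge c$. This gives
\[
d\,\E[Q]=s\,\E[P;P>c]\ge s(\rho-m)=:2\delta .
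\]
Also, $Q$ is at most the number of tasks with $a_n\le t<a_n+D_n$, which is Poisson with mean $\lambda/d$. So $\E[(dQ)^2]\le\lambda^2+\lambda d$. The Paley--Zygmund inequality, $\Pr(X\ge\E[X]/2)\ge\E[X]^2/(4\E[X^2])$ for $X\ge0$ \cite{kall}, yields
\[
\Pr(Q\ge\delta/d)\ge\delta^2/(\lambda^2+\lambda d).
\]
Each queued task, independently and with probability $(1-e^{-d})e^{-s}$, must start within one time unit and lasts longer than one time unit. All such tasks are active one time unit later. Among $\lceil\delta/d\rceil$ queued tasks, their number converges in law to a Poisson variable with mean $\delta e^{-s}$ as $d\to0$. By stationarity, $\Pr(P\ge k)$ stays bounded away from zero.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The asymptotic optimality of CR comes down to inequality (\ref{eq:path}). Its right side involves only the tasks that arrive in the current frame, so the backlog never has to be estimated. This is why no steady-state analysis is needed, and why neither exponential laws nor the order of release play a part in Theorem \ref{th:main}. The argument also gives a rate. In the exponential model, with threshold (\ref{eq:theta}) and $T=d^{-2/3}$, Lemma \ref{lem} and the bound $\Pr(D\le T)\le dT$ give
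\[
\av{|P-\theta|}\le2\big((b+2)\sigma+\rho\big)\,d^{1/3}.
\]
We do not claim that this exponent is the best possible.

We have not treated unequal power requirements. A release can then overshoot the threshold, so property (b) fails, and the consumption levels that can be sustained depend on how the requirements fit together. That case needs a separate argument.

\end{document}
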